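# Separable Configurations of Grid-Aligned Unit Cubes Always Admit a Monotone Plan in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monotone Sliding Reconfiguration (MSR), labeled objects must slide to prescribed targets one at a time, each in a single move. Known conditions that guarantee a solution for every labeling keep each object close to free space. We show that from dimension three on, this is unnecessary. Consider $n$ grid-aligned unit cubes in obstacle-free $\mathbb{R}^d$, for fixed $d\ge3$, whose start and target configurations lie on opposite sides of an axis-parallel hyperplane. We prove that a solution *always* exists, even when both configurations are solid blocks, and that a valid order of moves can be found in $O(n\log n)$ time. The proof matches the cells of the grid in pairs so that no cell can be enclosed unless both cells of some pair are occupied. The guarantee is sensitive to size: in obstacle-free $\mathbb{R}^3$, separable instances with cubes of side lengths $1$ and $1+\varepsilon$ are NP-hard. Geft, Halperin, and Nakar asked whether the transfer of one fully packed square block to another can be hard, or even impossible. Our result settles the corresponding question in every dimension $d\ge3$. The planar question remains open, and we prove that large planar blocks have no such pairing.

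## 1 Introduction

Suppose that labeled, pairwise interior-disjoint objects, which we call robots, must be brought from a start configuration to a target configuration. In a *sliding move*, one robot translates along a collision-free curve while the others stand still. *Monotone Sliding Reconfiguration (MSR)* asks for a plan in which no robot moves twice. Such a plan uses the fewest possible moves and needs no temporary storage.

Dense instances appear to be the worst case. A solid block can be taken apart only from the outside in, and it can be assembled only from the inside out. An adversary who chooses the labels can bury the same robots deep in both blocks. It is therefore natural to expect that a guarantee for all labelings requires free space throughout both configurations. We show that for grid-aligned unit cubes in space it does not.

**Background and related work.** Efficient and complete algorithms for multi-robot motion planning usually assume some spacing between start and target positions [1, 2]. For labeled robots, a standard assumption is a *well-formed environment* [5], in which each robot has a path avoiding the start and target positions of all the others.

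The closest work to ours is by Geft, Halperin, and Nakar [9]. They prove that planar MSR is NP-hard for squares of side lengths $1$ and $1+\varepsilon$, even when the workspace is unbounded and obstacle-free and a vertical line separates the starts from the targets. They also guarantee a solution when both configurations are *spannable by a forest of full binary trees* (SFFBT) whose leaves touch a connected free region. This allows robots to be tightly surrounded. However, binary trees grow exponentially, so the depth of a spannable geometric configuration is bounded by a constant (at most 9 for unit discs). They conclude by asking about two $m\times m$ blocks of unit squares with an empty column between them: is this case NP-hard, and can it be unsolvable at all?

Later work on single-move reconfiguration with labels has extended the hardness results. Van der Horst, Löffler, Ophelders, and Peters [12] prove NP-hardness for unit squares, using stationary robots as walls in the unbounded case. Bousquet, El Sabeh, Mouawad, and Nishimura [3] prove hardness on grids even when edge-disjoint routes suffice, and they give parameterized algorithms on trees.

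The guarantees at full density that we know of let the planner choose where the objects go. Unlabeled pebbles on a connected graph can always be reconfigured with at most one move each [4]. Geft, Bekris, and Yu [8] show that a planar storage grid at least three cells wide can be filled and emptied in prescribed orders without relocations; see also [10]. There the orders are given and the cells are chosen. In MSR the cells are given and only the order is chosen.

Our positive results use pairing strategies, a tool from positional games [11] that also appears in domination games [7]. Related escape games on the edges of a lattice are studied in [6]. The particular pairing that we construct is built from the Manhattan orientation of the square grid [13].

### Contribution

**Negative result.** In Section 2 we show that a third dimension does not by itself make MSR easy. The problem is NP-hard in obstacle-free $\mathbb{R}^3$ for separable configurations of nearly identical cubes.

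**Positive results.** Our main theorem says that for identical grid-aligned cubes the same problem has no negative instances. The terms it uses are defined below.

**Theorem 1.** *Fix $d\ge3$, and consider an MSR instance with $n$ grid-aligned unit cubes and no obstacles. In each of the following cases there is a solution, for every assignment of targets to robots, and a valid order of moves can be computed in $O(n\log n)$ time.*

1. *The workspace is $\mathbb{R}^d$ and the instance is separable.*
2. *The workspace is $\mathbb{R}^d$ and no pile contains both a start and a target.*
3. *We have $d=3$, the workspace is a grid-aligned box, no endpoint touches its ceiling or side walls, and no column containing a start equals or is adjacent to a column containing a target.*

In case 1 the two configurations may touch. Case 3 covers two solid $m\times m\times m$ stacks on the floor of a room, with an aisle of width one between them and a margin of one cell around and above them. As $m$ grows, the fraction of cells that are neither starts nor targets tends to zero. To our knowledge, this is the first guarantee of a monotone plan for every labeling of fully packed configurations of unbounded depth.

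The proof has two parts. Section 3 replaces the binary trees of [9] by a more general certificate, a *safe pairing*, and shows that their scheduling argument extends to it. Section 4 contains the main new step, an explicit pairing of the whole grid. That section also shows that large planar blocks have no safe pairing. Thus we do not resolve the planar question of [9], and a positive answer to it would need a different method.

**Notation and terminology.** Robot $r$ has a start $s(r)$ and a target $t(r)$, called its *endpoints*. The sets of starts and targets are $S$ and $T$. Robots move by translation and may touch. An instance is *separable* if an axis-parallel hyperplane has all start positions in one of its closed half-spaces and all target positions in the other.

We identify $c\in\mathbb{Z}^d$ with the *cell* $c+[0,1]^d$. Two cells are *adjacent* if they share a facet. A grid-aligned unit cube occupies one cell at each endpoint and can slide along any path of empty cells. Take the unbounded connected component of the cells outside $S\cup T$. The connected components of its complement are the *piles*. For $d=3$, a *column* consists of the cells with given first and second coordinates. The standard unit vectors are $e_1,e_2,\dots$, and $e_3$ points up.

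## 2 Hardness for nearly identical cubes

**Theorem 2.** *For every fixed rational $\varepsilon\in(0,1]$, MSR is NP-hard for separable instances in obstacle-free $\mathbb{R}^3$ whose robots are axis-parallel cubes of side lengths $1$ and $1+\varepsilon$.*

We call the two kinds of robots *small* and *large*. The reduction adapts an idea from the planar proof in [9]: small robots form a wall, and opening it in the wrong place encloses the target of a large robot. We reduce from satisfiability with two or three literals per clause and at most three occurrences of each variable, which is NP-complete [14].

### 2.1 The construction

Given a formula $\phi$, we build an instance $M$. It has a *variable gadget* for each variable, and $6-k$ *forcing gadgets* for each clause with $k$ literals. Number all the gadgets $1,\dots,N$ and put $\ell=10(N+1)$. The integer $w$ will be a sufficiently large constant multiple of $\ell$.

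**Small robots.** Define the *outer box* and the *chamber* by
$$O=[0,\ell+2w+2]\times[-w-2,w+2]^2,\qquad C=[\ell,\ell+2w]\times[-w,w]^2 .$$
Let $W$ be the set of cells in $O$ but not in $C$. A small robot starts in each cell of $W$.

The *shaft* consists of the cells $(x,y,z)$ with $0\le x<\ell$, $y\in\{-1,0,1\}$ and $z\in\{-1,0\}$. Some shaft cells, and the robots in them, are *doors*. The doors of gadget $i$ are placed as follows, where $p=10i$.

- A variable gadget has three doors $(p,-1,0)$, $(p+1,-1,0)$, $(p+2,-1,0)$ for its positive literal, and three doors $(p,1,0)$, $(p+1,1,0)$, $(p+2,1,0)$ for its negative literal.
- A forcing gadget has the single door $(p,0,0)$.

Assign to each occurrence of a literal a different door of that literal. Each clause then *owns* six doors: those of its occurrences and those of its forcing gadgets.

**Large robots.** A grid vertex $q$ is a corner of the eight cells $q-\delta$, for $\delta\in\{0,1\}^3$. It is *inner* if all eight belong to $W$. The two *lanes* consist of the vertices $(x,0,0)$ and $(x,1,0)$, respectively, for $0\le x\le\ell$. An inner vertex is *guarded* unless it lies on a lane or is a corner of a door.

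There is one large robot for each guarded vertex and one for each clause. Their starts are centered at distinct points of $4\mathbb{Z}^3\cap C$ at distance at least 4 from the boundary of $C$. We need $O(\ell w^2)$ such points and have $\Omega(w^3)$, so a suitable $w=\Theta(\ell)$ exists.

**Targets.** Targets are centered at *sites*, where site $p\in\mathbb{Z}^3$ is the point $o+2p$. We choose the offset $o$ so that all targets lie at least 10 units beyond $O$ in the direction $e_1$. Thus $M$ is separable. Put $\mathbf 1=(1,1,1)$ and
$$L(x,y,z)=(y+z,\;x+z,\;x+y).$$

- The robot of a cell $c\in W$ that is not a door goes to site $L(c)$.
- The robot of a guarded vertex $q$ goes to site $L(q)-\mathbf 1$.
- Each clause receives its own site $g_j=(2w+10j,0,0)$, with $j\ge1$. Its large robot goes to $g_j$, and its six doors go to the six sites $g_j\pm e_i$.
- Each unowned door goes to a further site $g_j$ of its own.

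These sites are distinct. Indeed, $L$ is injective, the first two kinds have even and odd coordinate sums respectively, and both kinds have first coordinate at most $2w+2$. The size of $M$ is polynomial in that of $\phi$.

Since $L(e_i)=\mathbf 1-e_i$, we have
$$L(q-e_i)=(L(q)-\mathbf 1)+e_i,\qquad L(q-\mathbf 1+e_i)=(L(q)-\mathbf 1)-e_i. \tag{1}$$
Hence the six sites adjacent to the target of a guarded vertex $q$ are targets of small robots that start around $q$.

### 2.2 Correctness

We use three facts about the target side.

**(F1)** Any robot can travel along a path of adjacent empty sites, since all side lengths are at most 2.

**(F2)** While only small robots have arrived, a small robot can reach any empty site. To see this in reverse, move it one unit from the site in the direction $e_1$. It can then leave freely within the plane perpendicular to $e_1$.

**(F3)** Once small robots occupy all six neighbors of a site, no large robot can travel to that site from its start. Its center would have to pass a point at $L_\infty$-distance 1 from the site. Every such point is within $L_\infty$-distance $1<1+\varepsilon/2$ of one of the six neighbors.

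**Lemma 1.** *If $M$ has a solution, then $\phi$ is satisfiable.*

*Proof.* Let $r^*$ be the first large robot to move, and call a robot *early* if it moves before $r^*$. Let $Q$ be the set of grid vertices that lie in the interior of $r^*$ at some moment of its move.

At any moment, the vertices in the interior of $r^*$ form a nonempty product of integer intervals, and they remain in the interior at all nearby moments. So $Q$ is connected in the grid graph. Every robot of $W$ whose start has a corner in $Q$ is early. By (1) and (F3), $Q$ therefore contains no guarded vertex.

Consequently, $Q$ contains a path from a vertex of $C$ to a vertex on the boundary of $O$ whose intermediate vertices are inner and unguarded. There is at least one intermediate vertex, because the walls have thickness at least 2. All unguarded inner vertices satisfy $0<x<\ell$ and $|y|,|z|\le2$. Thus the path runs from the plane $x=\ell$ to the plane $x=0$.

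Consider a gadget at position $p$. For a forcing gadget, every unguarded inner vertex with $x=p$ is a corner of its door, so this door is early. For a variable gadget, the path uses an edge between $(p+1,y,z)$ and $(p+2,y,z)$ with $-1\le y\le2$ and $z\in\{0,1\}$. If $y\le0$, each door of the positive literal has one of these two vertices as a corner. If $y\ge1$, the same holds for the negative literal.

So each variable has a literal whose three doors are all early. Choose one such literal per variable and make it false. By (F3), each clause owns a door that is not early. This door belongs neither to a forcing gadget nor to a false literal, so the clause is satisfied. ∎

**Lemma 2.** *If $\phi$ is satisfiable, then $M$ has a solution.*

*Proof.* Fix a satisfying assignment. The space around $O$ and around the bounding box of the targets is always free. It therefore suffices to show that each robot, at its turn, can leave $O$ and can reach its target from far away.

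Consider the sites with first coordinate at least $2w+4$ whose $L_\infty$-distance from every $g_j$, in site coordinates, is at least 2. They form an unbounded connected set that contains no target and includes all sites $g_j\pm2e_i$. By (F1), a door can therefore always reach its target. The large robot of a clause can do so whenever one of the clause's doors has not yet moved.

*Phase 1.* We move all shaft robots except the doors of true literals. Those with $z=-1$ go first, by increasing $x$, and leave in the direction $-e_1$. Those with $z=0$ then drop into the emptied lower level and leave through it. By (F2), all reach their targets.

A large robot can now pass through the shaft. At each variable gadget it uses the lane next to the doors of the false literal, and it changes lanes between gadgets. Moreover, the large robots can reach the shaft in any order. Each moves two units up, then in the direction $-e_1$ to the plane $x=\ell+2$, and then within that plane to $(\ell+2,0,0)$. Its center stays at $L_\infty$-distance at least 2 from the centers of the other large robots.

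*Phase 2.* We move the large robots of the clauses. Each clause owns a door of a true literal, and that door has not moved.

*Phase 3.* We move all remaining robots other than doors, in increasing order of $\psi(p)=p_2+p_3-p_1$, where $p$ is the target site. Note that $\psi(L(x,y,z))=2x$, so the small robots move by increasing $x$. Each of them slides in the direction $-e_1$ through vacated cells until it leaves $O$ or enters $C$. In the second case it reaches the lower level of the shaft through the cells of $C$ that touch the boundary of $C$, which are empty.

It remains to check access to the targets. For a cell $c\in W$ outside the shaft, consider the infinite path of sites
$$L(c),\quad L(c)+e_3,\quad L(c+e_1),\quad L(c+e_1)+e_3,\quad L(c+2e_1),\ \dots \tag{2}$$
Along it, $\psi$ strictly increases and the first coordinate is constant. None of the cells $c+ke_1$, $k\ge0$, is in the shaft. So the path avoids all targets filled in Phases 1 and 2. It is therefore empty at the turn of the robot of $c$, which follows it backwards.

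Now let $q$ be a guarded vertex. If both $q-e_2$ and $q-e_3$ were shaft cells, then $q$ would lie on a lane. Let $c$ be one of these two cells that is outside the shaft. By (1), the site $L(c)$ is adjacent to $L(q)-\mathbf 1$ and has larger $\psi$. So the robot of $q$ can also arrive along (2).

*Phase 4.* The remaining doors leave through the lower level of the shaft and go to their targets. ∎

Lemmas 1 and 2 prove Theorem 2.

## 3 A monotone solution in pairable motion graphs

We turn to the positive results, beginning with pebbles on a graph. A *motion graph* $G=(V,E)$ comes with disjoint sets $S,T\subseteq V$ of starts and targets. A move takes a robot from its start to its target along a path that contains no other robot. A *hub* is a nonempty connected set $Z\subseteq V\setminus(S\cup T)$.

**Definition 1.** A *pairing* of $S$ is a family of disjoint two-element subsets of $S$. A set is *pair-free* if it includes none of these pairs. The pairing is *safe* for a hub $Z$ if, for every pair-free $K\subseteq S$ and every $v\in S$, there is a path from $v$ to $Z$ whose vertices other than $v$ avoid $K\cup T$. Safe pairings of $T$ are defined by exchanging $S$ and $T$.

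**Definition 2.** A motion graph is *pairable* if $S$ and $T$ have safe pairings for a common hub.

Pairability does not depend on the labeling. Every SFFBT motion graph is pairable: pair the two children of each internal node. From any node one can then descend outside $K$ to a leaf, which is adjacent to the hub. In a forest each pair serves only its own parent. Definition 1 lets several vertices rely on the same pair, which removes the need for exponential growth.

The next proof follows the argument for SFFBT in [9]. Its two-coloring step is the case of their Pivot Scheduling problem in which every constraint involves two jobs.

**Theorem 3.** *Every instance on a pairable motion graph has a solution. Given the hub and the pairings, a valid order can be found in $O(|V|+|E|)$ time.*

*Proof.* Join two robots by an edge if their starts are paired or their targets are paired. The resulting graph is a union of two matchings, so it is bipartite. Let $B$ ("before") and $A$ ("after") be its color classes. Then
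$$K_S=\{s(r):r\in A\}\qquad\text{and}\qquad K_T=\{t(r):r\in B\}$$
are pair-free. Put $G_S=G-(K_S\cup T)$ and $G_T=G-(K_T\cup S)$.

First move the robots of $B$, by increasing distance from their starts to $Z$ in $G_S$. These distances are finite by safety. Robot $r$ follows a shortest such path. Any other start on this path belongs to a robot of $B$ that is closer to $Z$, and so it has been vacated. By safety of the pairing of $T$, there is also a path from $Z$ to $t(r)$ that avoids $K_T\cup S$ except at $t(r)$. This path is empty, because no robot of $A$ has moved. Since $Z$ is connected and empty, $r$ can complete its move.

Then move the robots of $A$, by decreasing distance from their targets to $Z$ in $G_T$. By safety, robot $r$ has a path from $s(r)$ to $Z$ that otherwise avoids $K_S\cup T$. It is free, because all robots of $B$ have left their starts. Robot $r$ continues through $Z$ and then along a shortest path from $Z$ to $t(r)$ in $G_T$. Any other target on that path belongs to a robot of $A$ and is closer to $Z$, so it is still empty.

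The order is obtained from one two-coloring and two breadth-first searches. ∎

## 4 Application to packed configurations

### 4.1 A pairing of the grid

Let $d\ge3$. For a cell $v\in\mathbb{Z}^d$ with first three coordinates $x,y,z$, define
$$a(v)=(-1)^{y}e_1,\qquad b(v)=(-1)^{x+z}e_2,\qquad \mu(v)=v-a(v)-b(v).$$
A *layer* consists of the cells with a given $z$. We call the step from $v$ to $v+a(v)$ an *$x$-step*, and the step from $v$ to $v+b(v)$ a *$y$-step*. These steps follow one-way streets of alternating directions. From one layer to the next, the streets parallel to $e_2$ are reversed.

Passing from $v$ to $\mu(v)$ changes the parities of both $x$ and $y$, so it negates both $a$ and $b$. Hence $\mu(\mu(v))=v$, and $\mu$ is a perfect matching of the cells. We call $v$ and $\mu(v)$ *mates*; see Figure 1.

```
            z even              z odd
  y=3  <    D . E .        <    . I . .
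  y=2  >    . D C E        >    . G I H
  y=1  <    A C B .        <    G F H .
  y=0  >    . A . B        >    . . F .
            ^ v ^ v             v ^ v ^
```

*Figure 1. The cells $0\le x,y\le3$ of two consecutive layers. Equal letters are mates, and a dot is a cell whose mate lies outside the window. The arrows show $a$ and $b$.*

**Lemma 3.** *The following hold for every cell $u$.*

1. *The cells $u+a(u)$ and $u+b(u)$ are mates.*
2. *If a $y$-step followed by an $x$-step leads from $u$ to $u'$, then $u+e_3$ and $u'+e_3$ are mates, and so are $u-e_3$ and $u'-e_3$.*

*Proof.* An $x$-step preserves $a$ and negates $b$. Therefore
$$\mu(u+a(u))=u+a(u)-a(u)+b(u)=u+b(u).$$
A $y$-step negates $a$, so $u'=u+b(u)-a(u)$. A vertical step preserves $a$ and negates $b$. Therefore
$$\mu(u\pm e_3)=u\pm e_3-a(u)+b(u)=u'\pm e_3. \qquad ∎$$

Let $K$ be a finite set of cells that contains no two mates. Call a cell $v$ *covered* if $v+e_3\in K$. To escape from $K$, we go up whenever possible and otherwise follow a street:
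$$\nu(v)=\begin{cases}v+e_3&\text{if $v$ is not covered,}\\ v+b(v)&\text{if $v$ is covered and } v+b(v)\notin K,\\ v+a(v)&\text{otherwise.}\end{cases}$$
The *upward route* from $v$ is the sequence $v,\nu(v),\nu(\nu(v)),\dots$. Its first cell may belong to $K$.

**Lemma 4.** *The upward route from any cell avoids $K$ after its first cell, never descends, and reaches every higher layer. Within each layer it consists of at most three straight segments.*

*Proof.* In the first two cases of the definition, $\nu(v)\notin K$ is immediate. In the third case $v+b(v)\in K$, so its mate $v+a(v)$ is not in $K$.

Consider the steps that the route makes within one layer. Each of them starts at a covered cell. Consecutive $x$-steps have the same direction, and so do consecutive $y$-steps. As only finitely many cells are covered, every run of steps of one type is finite.

Suppose that the route makes a $y$-step from $u$ and then an $x$-step to $u'$. Since $u$ is covered, $u+e_3\in K$. By Lemma 3, its mate is $u'+e_3$, which is therefore not in $K$. So the next step goes up.

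Thus, within a layer, the route makes a finite run of $x$-steps, then a finite run of $y$-steps, and then at most one more $x$-step. Any of these may be absent. It then rises to the next layer. ∎

Replacing $e_3$ by $-e_3$ defines *downward routes*. Since Lemma 3 covers both directions, they satisfy the mirror image of Lemma 4.

### 4.2 Solving instances with unit cubes

*Proof of Theorem 1.* Let $G$ be the adjacency graph of the cells of the workspace. The existence part of Theorem 3 applies unchanged when $G$ is infinite. Pair two starts if they are mates, and likewise two targets. A pair-free subset $K$ of $S$ or of $T$ contains no two mates, so Lemma 4 applies to it. In each case we give a hub for which both pairings are safe.

*Case 1.* Choose coordinates so that all start cells have $z\ge0$ and all target cells have $z<0$. Let $Z$ consist of the cells outside the bounding box of $S\cup T$. An upward route from a start never descends, so it avoids $T$, and it eventually reaches $Z$. Downward routes do the same for targets.

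*Case 2.* Let $Z$ be the unbounded component of the cells outside $S\cup T$. An upward route from an endpoint eventually reaches $Z$. Until then it stays in the pile of that endpoint, which contains no endpoint of the other kind.

*Case 3.* Let $Z$ be the top layer of the box, and consider an upward route from a start. Each horizontal step begins directly below a cell of $K\subseteq S$. So the route visits only columns that contain a start or are adjacent to such a column. These columns lie in the box and contain no target, and the route reaches $Z$. The argument for targets is the same.

Theorem 3 now gives a solution in all three cases.

For the running time, we replace the shortest paths in the proof of Theorem 3 by routes. That proof needs only two properties of the order:

- A robot of $B$ moves after every other robot whose start lies on its path to $Z$.
- A robot of $A$ moves before every other robot whose target lies on its path from $Z$.

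The pairs, and hence $A$ and $B$, are found by $O(n)$ searches in a balanced search tree. Take $K=K_S$, and let $h(v)$ be the number of steps that the route from $v$ makes before it first rises. Then $h(v)=0$ if $v$ is not covered, and $h(v)=1+h(\nu(v))$ otherwise. At most $n$ cells are covered, so memoization gives all required values with $O(n)$ further searches.

Sort $B$ by decreasing height of the start, breaking ties by increasing $h$. Every later cell on a route is either higher, or in the same layer with smaller $h$. So the first property holds. For the second, apply the same procedure to the targets of $A$ with $K=K_T$, and reverse the resulting order. In case 1 this uses downward routes, with height measured downward. The total time is $O(n\log n)$. ∎

### 4.3 Pairings in the plane

Lemma 4 uses the next layer to break the cycles of one-way streets. In the square grid there is no substitute for this. The proof of the following theorem is in Appendix A.

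**Theorem 4.** *For all sufficiently large $m$, an $m\times m$ block of starts in the square grid has no safe pairing, for any choice of targets and hub.*

Pairings do reach unbounded depth in the plane when robots can move diagonally.

**Corollary 1.** *Consider discs of radius 1 in the obstacle-free plane whose start and target centers lie in $\lambda\mathbb{Z}^2$, where $\lambda\ge2\sqrt2$. Every separable instance has a solution.*

*Proof.* A disc can move to any empty one of its eight neighboring lattice points. Indeed, the segment it follows stays at distance at least $\lambda/\sqrt2\ge2$ from all other lattice points.

In lattice coordinates, assume that starts have $x\ge0$ and targets have $x<0$. Match $(x,2j)$ with $(x,2j+1)$ for all $x$ and $j$, and pair two endpoints if they are matched. Both $(x+1,y)$ and the point matched to it are neighbors of $(x,y)$. So one can always advance to the right while avoiding a pair-free set, and likewise to the left. Apply Theorem 3 with the lattice points outside the bounding box as the hub. ∎

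## 5 Conclusion

For separable instances in obstacle-free $\mathbb{R}^3$, MSR is NP-hard with cubes of two nearly equal sizes, yet always solvable with grid-aligned unit cubes. In the latter setting, neither spacing between robots nor a bound on their depth is needed, and the same holds in all higher dimensions.

**Additional results.** The plans of Theorem 1 use only paths of empty cells. They therefore apply to objects of arbitrary and differing shapes that are each carried within a unit cell, such as touching balls on the cubic lattice. Since every robot must move at least once, these plans also minimize the number of moves. Some hypothesis on the relative position of $S$ and $T$ is necessary, because robots that start at their targets act as obstacles [9, 12].

**Future work and open problems.** The main remaining question is the planar one from [9], which Theorem 4 places beyond the reach of safe pairings. In three dimensions, our bound on the length of a route in a block of side $m$ is $O(m^2)$. Can every labeling be solved with paths of length $O(m)$? Finally, we do not know whether the margin along the side walls in case 3 of Theorem 1 can be removed for two cubical stacks.

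## A Deferred proof

*Proof of Theorem 4.* Suppose that the block has a safe pairing. Call a cell *interior* if its four neighbors are in the block. For a nonempty set $X$ of interior cells, let $\partial X$ be the set of cells outside $X$ that are adjacent to $X$. Then

$$\partial X\text{ includes a pair,} \tag{3}$$

since otherwise $K=\partial X$ would violate Definition 1.

Say that a cell *sees* a pair if both members of the pair are adjacent to it. By (3), every interior cell sees a pair. Call a pair *diagonal* if its members differ by $(\pm1,\pm1)$. A diagonal pair is seen by exactly two cells, and any other pair by at most one.

Let $\beta$ be the number of cells of the block that are not in diagonal pairs. Let $\gamma$ be the number of interior cells that see more than one pair. Counting the incidences between cells and the pairs they see gives
$$(m-2)^2+\gamma\le(m^2-\beta)+\beta/2 .$$
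Hence $\beta+\gamma\le8m$. For large $m$ there is therefore a $21\times21$ window of interior cells, each of which lies in a diagonal pair and sees exactly one pair. Put the origin at its center.

Write $u\to v$ if $v$ belongs to the pair seen by $u$. We claim that there are no $u,v\in[-4,4]^2$ with $u\to v\to u$. Otherwise, take $X=\{u,v\}$. Any pair in $\partial X$ is diagonal, so its members have the same checkerboard color. They are then both neighbors of $u$ or both neighbors of $v$. But the only pair seen by $u$ contains $v$, and the only pair seen by $v$ contains $u$. This contradicts (3).

By symmetry, assume that $(0,0)$ sees the pair $\{(1,0),(0,1)\}$. Then $(1,1)$ sees it too. By the claim, the pair seen by $(1,0)$ contains neither $(0,0)$ nor $(1,1)$, so it is $\{(2,0),(1,-1)\}$. This pair is also seen by $(2,-1)$. In the same way, $(2,0)$ must see $\{(3,0),(2,1)\}$, which is also seen by $(3,1)$. Finally, $(2,1)$ must see $\{(1,1),(2,2)\}$. We have obtained the cycle
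$$(1,0)\to(2,0)\to(2,1)\to(1,1)\to(1,0).$$

Let $X$ be this $2\times2$ square. A diagonal pair in $\partial X$ would consist of the two outer neighbors of some cell of $X$. That cell would then see two pairs, since it already sees one that contains its successor on the cycle. So $\partial X$ is pair-free, contradicting (3). ∎
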